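\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\size}{\mathit{size}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\Fr}{F^{\mathrm{rand}}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Limits of Menu Selection:\\ Tight Trade-offs Between Food Waste and Hunger}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the menu selection problem of Aziz, Mattei, Narang and Roy, a planner who knows everyone's dietary restrictions orders food, and $n$ agents then serve themselves. Suppose that dishes come in single servings. For a positive integer $b$, simply ordering $b$ acceptable servings per agent feeds at least a $b/(b+1)$ fraction of the agents in every arrival order, and at least a $b(1-e^{-1/b})$ fraction in expectation in a uniformly random order. We prove that planning cannot improve either guarantee. For every $\varepsilon>0$ there are populations on which no menu with $bn$ servings exceeds these fractions by more than $\varepsilon$ in expectation, even though all agents share one ranking of the dishes, drawn from a known list of constant length. Our main theorem is that it is NP-hard to tell such populations from those in which some menu feeds $\lfloor(1-\varepsilon)n\rfloor$ agents with no waste at all, whatever the agents do.

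Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this determines several approximation thresholds. For maximizing the expected number of agents fed within a budget, given an explicit distribution over arrival orders and preferences, the threshold is $1/2$ for arbitrary serving sizes. With single servings, it is $1/2$ under pessimistic consumption and $1-1/e$ under random arrival order. We also show that minimum sized pessimistically valid menus can be approximated within $O(\log n)$ in general, and that the threshold is $\ln n$ for single servings.
\end{abstract}

\section{Introduction}

The host of a buffet decides what to order and then loses control. Guests come when they like and take what they like, and a flexible guest may finish the only dish that a restricted guest could have eaten. Aziz, Mattei, Narang and Roy~\cite{AMNR} formalized the host's task as the \emph{Menu Selection} problem. They showed that a smallest menu guaranteed to feed all $n$ agents is NP-hard to find, and that it can be $(n+4)/4$ times as large as the food that is eaten. Few hosts would accept so much waste, so it is natural to ask how many agents can be fed with a given amount of food. Aziz et al.\ also observed that menu selection is the decision made just before an online matching process begins. They asked for approximation algorithms and for a treatment of stochastic arrivals and consumption.

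Online matching provides a baseline. If one acceptable serving is ordered for each agent, then at least half of the agents are fed. If they arrive in random order, then a $1-1/e$ fraction are fed in expectation~\cite{KVV,GM}. Both constants are tight when an adversary chooses the supply. However, the standard examples fall apart once the planner chooses it.

\begin{example}[Motivating Example]\label{ex:chain}
There are $n$ agents and $n$ dishes, and agent $t$ accepts dishes $t,t+1,\dots,n$. Think of dish $1$ as a steak and of dish $n$ as a vegan, gluten-free curry. Order one serving of each dish, and suppose that everybody prefers dishes with a higher index. If the agents arrive in the order $1,\dots,n$, only $\lceil n/2\rceil$ of them eat. In a random order, about $(1-1/e)n$ of them eat. Yet $n$ servings of dish $n$ feed everybody, in every order, and leave nothing over.
\end{example}

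The planner knows all the dietary restrictions and can shift food towards the agents at risk. One might therefore expect a well-chosen menu to beat the baseline by a constant on every population, or at least expect that a good menu can be found when an almost perfect one exists. We show that neither is the case.

\subsection*{Our Contributions}

For $b>0$ let
\[
g(b)=\frac{b}{b+1},\qquad G(b)=b\,(1-e^{-1/b}),\qquad\text{and let } g(0)=G(0)=0 .
\]
For an integer $b$, ordering $b$ servings per agent feeds a $g(b)$ fraction of the agents in any order, and a $G(b)$ fraction in expectation in random order (Section~\ref{sec:simple}).

\medskip\noindent\textbf{The Trade-off Between Waste and Hunger.}
For every $\varepsilon>0$ we construct a population on which \emph{every} menu of size $bn$ has guarantees of at most $g(b)+\varepsilon$ and $G(b)+\varepsilon$, simultaneously for all $b$ (Section~\ref{sec:grid}). The agents do not react to the menu. They all use the same ranking of the dishes, and the planner is only unsure which of a constant number of known scenarios will occur. Hence randomizing the menu does not help either. One consequence is that, for each integer $k\ge2$, the worst-case waste of pessimism is exactly $k-1$ when a $1/k$ fraction of the agents may go hungry.

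\medskip\noindent\textbf{Main Theorem.}
Even with single servings, it is NP-hard to distinguish such populations from those in which a menu feeds almost everybody and is always eaten completely (Theorem~\ref{thm:main}). This gives the first four thresholds in Table~\ref{tab:results}. The Bayesian problem in the table is also the problem of maximizing sales under stockout-based substitution with correlated customers, for which the best hardness factor known to us was $1-1/e$~\cite{Feige,GLS}. We complement our hardness result with a $(1/2-\varepsilon)$-approximation for arbitrary serving sizes. The usual route through submodular maximization gives $(1-1/e)/2$.

\medskip\noindent\textbf{Feeding Everybody.}
Section~\ref{sec:exact} answers the approximation question of~\cite{AMNR} for minimum sized pessimistically valid menus. The threshold is $\ln n$ when serving sizes are $n^{o(1)}$, and lies between $\ln n$ and $2\ln n$ in general.

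\begin{table}[t]
\centering\small
\begin{tabular}{lllc}
\toprule
Objective & Consumption & Serving sizes & Threshold\\
\midrule
Most agents fed within a budget & Bayesian & arbitrary & $1/2$\\
Most agents fed within a budget & pessimistic & unit & $1/2$\\
Most agents fed within a budget & random order & unit & $1-1/e$\\
Smallest menu feeding $(1-1/k)n$ agents & pessimistic & unit & $k$\\
Smallest menu feeding all agents & pessimistic & $n^{o(1)}$ & $\ln n$\\
\bottomrule
\end{tabular}
\caption{Approximation thresholds, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Corollary~\ref{cor:thresholds} and Theorem~\ref{thm:exact}). Here $k\ge2$ is a fixed integer. All hardness results hold for unit serving sizes.}
\label{tab:results}
\end{table}

\medskip
Related work, including the origins of the tools that we use, is discussed in Appendix~\ref{app:related}. Two proofs are completed in Appendices~\ref{app:budget} and~\ref{app:exact}.

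\section{Model}\label{sec:model}

We use the model of~\cite{AMNR}. An instance consists of a set $N$ of $n$ agents, a set $O$ of options with positive integer serving sizes $s_o$, and a nonempty acceptability set $A_i\subseteq O$ for each agent. Options that nobody accepts are discarded. The instance has \emph{unit servings} if $s_o=1$ for all $o$. For $S\subseteq O$, let $N(S)$ be the set of agents who accept some option in $S$, and let $d_o=|N(\{o\})|$.

A menu $M$ contains $q_o$ units of each option $o$, that is, $c_o=q_os_o$ servings. We write $c(S)=\sum_{o\in S}c_o$ and $\size(M)=c(O)$. The consumption graph joins each agent to the servings that she accepts. The size of its largest matching is $\lambda(M)$, and the size of its smallest maximal matching is $\gamma(M)$. The menu is \emph{optimistically valid} if $\lambda(M)=n$ and \emph{pessimistically valid} if $\gamma(M)=n$.

\subsection*{Consumption Models}

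\begin{definition}[Profiles and Scenarios]
A \emph{profile} $P$ gives each agent $i$ a strict ranking of $A_i$. A \emph{scenario} $\sigma$ consists of a profile and an ordered list of the agents who attend. It is \emph{full} if all agents attend. In turn, each attending agent takes a serving of her best remaining acceptable option, if there is one. We write $F(M,\sigma)$ for the number of agents fed. We write $\Fr(M,P)$ for the expected number fed under $P$ when all agents attend in a uniformly random order.
\end{definition}

A full scenario produces a maximal matching. Conversely, every maximal matching arises in this way if the matched agents come first and rank their own options on top. Thus $\gamma(M)$ is the minimum of $F(M,\sigma)$ over full scenarios.

We study four problems. In the first three, the input includes an integer budget $B$, and the menu must satisfy $\size(M)\le B$.
\begin{itemize}
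\item \textsc{Pessimistic Menu}: maximize $\gamma(M)$.
\item \textsc{Bayesian Menu}: given an explicit list of scenarios and their probabilities, maximize $\E_\sigma F(M,\sigma)$.
\item \textsc{Random-Order Menu}: given an explicit list of profiles and their probabilities, maximize $\E_P\Fr(M,P)$.
\item \textsc{$k$-Tolerant Menu}, for a fixed integer $k\ge2$: minimize $\size(M)$ subject to $\gamma(M)\ge(1-1/k)n$.
\end{itemize}
We will use the identity
\begin{equation}\label{eq:G}
G(b)=\int_0^1\min\{1,\,b\ln(1/y)\}\,dy .
\end{equation}
Both $g$ and $G$ are increasing, concave and $1$-Lipschitz, and both are at least $1-1/b$.

\section{Guarantees of Simple Menus}\label{sec:simple}

In this section the servings of each option are numbered and are taken in that order.

\begin{observation}\label{obs:mono}
Consider two runs in which the same agents are still to come, in the same order and with the same rankings. If every serving available in the second run is available in the first, then this remains true after each arrival.
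\end{observation}

Indeed, the serving taken in the first run is either unavailable in the second run or is taken there too. The following bounds are obtained by the classical arguments for greedy matching~\cite{KVV,BM,GM}.

\begin{proposition}\label{prop:naive}
Let $M$ be a menu, let $b$ be a positive integer, and let $bM$ consist of $b$ copies of $M$. Then $\gamma(bM)\ge g(b)\lambda(M)$, and $\Fr(bM,P)\ge G(b)\lambda(M)$ for every profile $P$.
\end{proposition}

\begin{proof}
Let $\lambda=\lambda(M)$. Using a maximum matching, assign disjoint sets of $b$ acceptable servings to $\lambda$ agents. If one of these agents goes hungry, all of her assigned servings have been eaten. The number $f$ of agents fed therefore satisfies $f\ge\lambda-f/b$, which is the first bound.

For the second, give the agents independent uniform arrival times in $[0,1]$, and let $f(s)$ be the expected number fed by time $s$. If an assigned agent $i$ arrives at time $s$ and goes hungry, then in the run without $i$ her servings are gone by time $s$. By Observation~\ref{obs:mono}, this is at most as likely as their being gone by time $s$ in the run with all agents. These latter probabilities sum to at most $f(s)/b$. Hence $f'(s)\ge\lambda-f(s)/b$, and $f(0)=0$ gives $f(1)\ge G(b)\lambda$.
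\end{proof}

With general serving sizes, or with absent agents, even the optimistic objective contains maximum coverage. Rounding its linear relaxation can lose a factor of $1-1/e$. We show that this loss need not be paid on top of the factor $1/2$.

Given $x\in\mathbb{R}_{\ge0}^O$ and a scenario $\sigma$, call $y\ge0$ \emph{feasible for $(x,\sigma)$} if $y_{io}=0$ unless $i$ attends and accepts $o$, and if for all $i$ and $o$,
\[
y_{io}\le x_o,\qquad \sum_{i'}y_{i'o}\le s_ox_o,\qquad \sum_{o'}y_{io'}\le1 .
\]

\begin{lemma}[Poisson Rounding]\label{lem:poisson}
Let $x=q^0+x'$, where $q^0$ is integral and $q^0,x'\ge0$. Let $M$ contain $q^0_o+\xi_o$ units of each option $o$, where the $\xi_o$ are independent Poisson variables with means $x'_o$. If $y$ is feasible for $(x,\sigma)$, then $\E F(M,\sigma)\ge\frac12\sum_{i,o}y_{io}$.
\end{lemma}

\begin{proof}
For any menu $M$, let $H(M)$ be the set of attending agents who go hungry, let $e_o(M)$ be the number of servings of $o$ eaten, and put $h_o(M)=\min\{s_o,|H(M)\cap N(\{o\})|\}$. If $h_o(M)>0$, then $o$ is finished. So $e_o(M)\ge q_oh_o(M)$ always holds.

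Let $M+o$ have one more unit of $o$, numbered last. By Observation~\ref{obs:mono}, agents fed under $M$ are fed under $M+o$, and servings left over under $M$ are left over under $M+o$. In particular, $h_o(M+o)\le h_o(M)$. If the new unit is not finished, then every attending agent who accepts $o$ is fed. The number fed then rises by at least $h_o(M)$, while the number of old servings eaten does not rise. So in either case at least $h_o(M)$ new servings are eaten. Since the older units of $o$ go first, $e_o(M+o)\ge(q_o+1)h_o(M)$.

For the random menu, these inequalities give $e_o(M)\ge q^0_oh_o(M)+\xi_oh_o(M-o)$, where the last term is zero if $\xi_o=0$. The Poisson identity $\E[\xi_o\,\phi(\xi_o-1)]=x'_o\,\E\phi(\xi_o)$ now yields
\[
\E e_o(M)\ \ge\ x_o\,\E h_o(M)\ \ge\ \E\sum_{i\in H(M)}y_{io}.
\]
Summing over $o$ gives $\E F(M,\sigma)\ge\sum_{i,o}y_{io}-\E F(M,\sigma)$.
\end{proof}

Appendix~\ref{app:budget} combines the lemma with partial enumeration to enforce the budget.

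\begin{proposition}\label{prop:bayes}
For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm for \textsc{Bayesian Menu}, with arbitrary serving sizes, returns a menu of size at most $B$ whose expected value is at least $1/2-\varepsilon$ times the optimum.
\end{proposition}

\section{Populations on Which No Menu Does Better}\label{sec:grid}

Example~\ref{ex:chain} has one kind of restriction, and the planner escapes by catering to its strictest level. Our construction has many independent kinds of restriction. An option can exceed a typical agent's needs in only a small fraction of them.

Fix integers $K$ and $R$. A \emph{type} is a vector $z\in Z=[K]^R$, which specifies a level of strictness for each of $R$ restrictions. Put $|z|=\sum_rz_r$ and $\mu=R(K+1)/2$, and let
\[
X=\{x\in Z:\ |x|\le\mu+R^{2/3}\}.
\]

\begin{definition}[Typed Instances and Grids]
A \emph{typed instance} has unit servings, a type $z(i)\in Z$ for each agent, and a type $x(o)\in X$ for each option. Every type in $Z$ has the same number of agents, and $i$ accepts $o$ only if $x(o)\ge z(i)$ coordinatewise. We let $\cov_z(S)$ be the fraction of the agents of type $z$ who accept some option in $S$.

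A \emph{grid} is a typed instance with agent set $Z\times\Omega$ in which agent $(z,\omega)$ has type $z$ and acceptability set $\{o\in O_\omega:x(o)\ge z\}$. Here $(O_\omega)_{\omega\in\Omega}$ is any finite family of sets whose union is $O$.

A typed instance is a \emph{$(\zeta,D)$-near-grid} if
\begin{enumerate}
\item there is a grid on the same typed options whose values $\cov_z(S)$ differ from those of the instance by at most $\zeta$, for all $z$ and $S$; and
\item every class of identical agents (same type and same acceptability set) has at least $D$ members.
\end{enumerate}
\end{definition}

In typed instances we allow empty acceptability sets. They are removed in Section~\ref{sec:hard}. The basic example is the \emph{plain grid}, in which $O=X$, $\Omega=[D]$ and $O_\omega=O$ for all $\omega$. The extra generality is needed for the hardness proof.

For $r\in[R]$, let $P_r$ be the profile in which everybody ranks options by decreasing $x_r(o)$, with ties broken by a fixed order on $O$. Let $\sigma_r$ be the full scenario with profile $P_r$ in which agents arrive by increasing $z_r(i)$, with ties broken by a fixed order on $N$.

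\begin{theorem}\label{thm:grid}
For every $\varepsilon>0$ there are $K,R,D$ and $\zeta>0$ such that $|X|\ge(1-\varepsilon)|Z|$ and the following holds. On every $(\zeta,D)$-near-grid, every menu $M$ satisfies, with $b=\size(M)/n$,
\begin{equation}\label{eq:no}
\frac1R\sum_{r=1}^RF(M,\sigma_r)\le(g(b)+\varepsilon)n
\qquad\text{and}\qquad
\frac1R\sum_{r=1}^R\Fr(M,P_r)\le(G(b)+\varepsilon)n .
\end{equation}
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item[i.] Share out the menu among the agents as evenly as possible. This measures how plentiful each option is, in a way that does not depend on $r$.
\item[ii.] Show that the options are almost entirely eaten by deadlines that depend on how plentiful they are and on their $r$th coordinates.
\item[iii.] Count the agents who arrive after the deadlines of all their options.
\end{enumerate}

Let $J\ge2$ be an integer and let $K=J^{11}$. Fix a $(\zeta,D)$-near-grid $I$, the grid that it is close to, and a menu of size $bn$. The symbol $\E_i$ denotes the average over the agents of the grid. Once $r$ is fixed, the \emph{level} of an agent is $z_r(i)$, and the level of an option or its servings is $x_r(o)$.

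\subsection{Sharing Out the Menu}

Choose numbers $f(i,o)\ge0$ that vanish unless the grid agent $i$ accepts $o$, and such that $\E_if(i,o)=c_o/n$ for every $o$. The \emph{loads} $b_i=\sum_of(i,o)$ have average $b$. Among all such $f$, take one that minimizes $\E_ib_i^2$. Let $\beta_o$ be the smallest load of a grid agent who accepts $o$. Then
\begin{equation}\label{eq:beta}
\beta_o\le b_i\ \text{ if $i$ accepts $o$},\qquad \beta_o=b_i\ \text{ if $f(i,o)>0$}.
\end{equation}
The equality holds because otherwise we could move a little of $o$ to an agent with a smaller load. Define
\[
L_r=\E_i\Big[\mathbf 1[b_i\le J]\sum_{o:\,x_r(o)\ne z_r(i)}f(i,o)\Big].
\]
If an agent of type $z$ accepts an option of type $x$, then $x$ and $z$ differ in at most $|x|-|z|\le R^{2/3}+\big|\mu-|z|\big|$ coordinates. For a uniform $z$, the sum $|z|$ has mean $\mu$ and variance at most $K^2R$. Therefore
\begin{equation}\label{eq:leak}
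\frac1R\sum_rL_r\le J\big(R^{-1/3}+KR^{-1/2}\big).
\end{equation}
Given $\tau\in(0,J]$, call an option and its servings \emph{light} if $\beta_o\le\tau$, and \emph{heavy} otherwise. By~\eqref{eq:beta}, there are at most $\tau n$ light servings.

\begin{lemma}\label{lem:expand}
Fix $r$, $\tau\in(0,J]$ and levels $s\le t$. Let $S$ be a set of light options of level $t$. Among the level-$s$ agents of $I$, the fraction who accept some option in $S$ but no heavy option of level at least $t$ is at least
\[
\frac K\tau\Big(\frac{c(S)}n-L_r\Big)-2\zeta .
\]
\end{lemma}

\begin{proof}
We have $c(S)/n=\E_i\sum_{o\in S}f(i,o)$. By~\eqref{eq:beta}, each contributing grid agent has $b_i\le\tau$, and so accepts no heavy option. Agents whose level is not $t$ contribute at most $L_r$ to this average. Level $t$ contains a $1/K$ fraction of the agents, and for each of them the inner sum is at most $\tau$. Hence at least a $(K/\tau)(c(S)/n-L_r)$ fraction of the level-$t$ grid agents have the stated property.

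Changing the $r$th coordinate from $t$ to $s$ is a bijection between the grid agents of these two levels. It does not change which options of level at least $t$ an agent accepts. So the same bound holds at level $s$ of the grid. Finally, let $S'$ be the set of heavy options of level at least $t$. The fraction in question is an average of terms $\cov_z(S\cup S')-\cov_z(S')$, so it changes by at most $2\zeta$ when we pass to $I$.
\end{proof}

\subsection{Deadlines for the Options}

Fix $r$ and the profile $P_r$. We treat both arrival orders at once by dividing the arrivals into $K$ consecutive \emph{slots}.

In the \emph{sorted case}, which is the scenario $\sigma_r$, slot $j$ consists of the agents of level $j$. Put $w_t=\tau$ for all $t$, and $\Delta=0$.

In the \emph{random case}, each agent picks a slot independently and uniformly, and each slot is ordered uniformly at random. This produces a uniformly random order. Put $w_t=\tau K/t$ and
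\[
\Delta=\frac1n\sum_C\sum_{j=1}^K\Big|\,|C\cap\text{slot }j|-\frac{|C|}K\Big|,
\]
where $C$ ranges over the classes of identical agents. Each summand has expectation at most $\sqrt{|C|/K}$, so $\E\Delta\le\sqrt{K/D}$.

In both cases let $W_t=\sum_{t'=t}^Kw_{t'}$, and define
\[
\delta_r=L_r+2\zeta+J^2\Delta,\qquad \eta_r=\frac{2J^7}K+2K\delta_r .
\]

\begin{lemma}\label{lem:deadline}
Let $\tau\in(0,J]$, $K/J\le t\le K$ and $W_t+K/J\le j\le K$. In the sorted case, assume also that $j\le t$. Then at most $\eta_rn$ light servings of level at least $t$ remain after slot $j$.
\end{lemma}

\begin{proof}
Fix the arrival order. Let $nY(j,t)$ be the number of light servings of level at least $t$ that remain after slot $j$. Then $Y(0,t)\le J$ and $Y(j,K+1)=0$. We claim that for $1\le j\le K$ and $K/J\le t\le K$, with $j\le t$ in the sorted case,
\begin{equation}\label{eq:rec}
Y(j,t)-Y(j,t+1)\ \le\ w_t\big(Y(j-1,t)-Y(j,t)\big)+\delta_r .
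\end{equation}
Let $S$ be the set of light options of level $t$ that are still available after slot $j$. The left side of~\eqref{eq:rec} is at most $c(S)/n$. Consider an agent in slot $j$ who accepts an option in $S$ and no heavy option of level at least $t$. She finds an acceptable option of level $t$ available, and she prefers higher levels. So she takes a light serving of level at least $t$. The number of such agents is therefore at most $n(Y(j-1,t)-Y(j,t))$.

Let $\kappa$ be the bound in Lemma~\ref{lem:expand}. In the sorted case there are at least $\kappa n/K$ such agents, by the lemma with $s=j$. In the random case, the lemma for $s=1,\dots,t$ gives at least $\kappa tn/K$ agents with the required acceptability sets. They form a union of classes, so at least $\kappa tn/K^2-\Delta n$ of them lie in slot $j$. In both cases, rearranging gives
\[
c(S)/n\le w_t\big(Y(j-1,t)-Y(j,t)+\Delta\big)+L_r+2\tau\zeta/K .
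\]
Since $w_t\le J^2$ and $\tau\le K$, this proves~\eqref{eq:rec}. It follows that
\[
Y(j,t)\le\frac{w_t}{1+w_t}\,Y(j-1,t)+\frac1{1+w_t}\,Y(j,t+1)+\delta_r .
\]
Start a random walk at the pair $(j,t)$ of the lemma, and let it decrease $j$ or increase $t$ with these two probabilities. Stop when $j=0$ or $t=K+1$. The walk takes at most $2K$ steps, and~\eqref{eq:rec} applies at each of them. Hence $Y(j,t)$ is at most $2K\delta_r$ plus $J$ times the probability of stopping at $j=0$.

If we ignore the boundary $j=0$, the numbers of decrements at the levels $t'=t,\dots,K$ are independent geometric variables. They have means $w_{t'}$ and variances $w_{t'}(1+w_{t'})\le2J^4$. The walk stops at $j=0$ only if their sum is at least $W_t+K/J$. By Chebyshev's inequality, this has probability at most $2KJ^4/(K/J)^2=2J^6/K$.
\end{proof}

\subsection{Counting the Agents Who Come Too Late}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
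Let $h=g$ in the sorted case and $h=G$ in the random case. A \emph{checkpoint} is a pair $(\tau,y)$ with $\tau\in\{1/J,2/J,\dots,J\}$ and $y\in\{1/J,2/J,\dots,1-1/J\}$. Its level is $t=yK+1$ and its deadline is $j=\lceil W_t+K/J\rceil$. It is \emph{usable} if Lemma~\ref{lem:deadline} applies to $(\tau,t,j)$.

For a level $s$ and a slot $j'$, let $\tau(s,j')$ be the largest $\tau$ among the usable checkpoints with level at most $s$ and deadline less than $j'$. Put $\tau(s,j')=-1$ if there are none. These numbers do not depend on $r$.

Fix $r$. Call a level-$s$ agent of $I$ in slot $j'$ \emph{blocked} if $\tau(s,j')>0$ and she accepts no option with $\beta_o>\tau(s,j')$. She accepts only options of level at least $s$. So if she is fed, she takes one of the at most $\eta_rn$ servings that Lemma~\ref{lem:deadline} allows to survive the corresponding checkpoint. There are fewer than $J^3$ checkpoints, so at most $J^3\eta_rn$ blocked agents are fed.

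For $a\ge0$ let $\varphi(a,s)=\Pr_{j'}[a>\tau(s,j')]$, where $j'=s$ in the sorted case and $j'$ is uniform in the random case. By~\eqref{eq:beta}, a grid agent who accepts an option with $\beta_o>\tau$ has $b_i>\tau$. At each level, the fraction of agents who accept such an option differs by at most $\zeta$ between $I$ and the grid. The expected fraction of agents fed is therefore at most
\begin{equation}\label{eq:count}
\E_i\,\varphi(b_i,z_r(i))+\zeta+J^3\,\E\eta_r .
\end{equation}

We next show that for every $a\ge0$,
\begin{equation}\label{eq:phi}
\frac1K\sum_{s=1}^K\varphi(a,s)\le h(a)+\frac4J .
\end{equation}
If $a>J$, this holds because $h(a)\ge1-1/J$. Otherwise, choose a checkpoint value $\tau\in[a,a+1/J]$, so that $h(\tau)\le h(a)+1/J$.

\emph{Sorted case.} Let $y$ be the least multiple of $1/J$ with $y\ge g(\tau)+1/J$. Since $y\le g(\tau)+2/J$, it suffices to bound the left side of~\eqref{eq:phi} by $y$. We may assume that $y<1$. For $t=yK+1$ we have
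\[
W_t=\tau K(1-y)\le\tau K(1-g(\tau))=Kg(\tau).
\]
So the deadline of $(\tau,y)$ is at most $yK$. This checkpoint is usable, and $\varphi(a,s)=0$ for all $s>yK$, as required.

\emph{Random case.} For $t=yK+1$ we have $W_t\le\tau K\ln(1/y)$. So the deadline of $(\tau,y)$ is at most $K(\tau\ln(1/y)+2/J)$, and the checkpoint is usable unless its deadline exceeds $K$. Hence $\varphi(a,s)\le\min\{1,\tau\ln(1/y)\}+2/J$ for all $s>yK$. Use this for the levels in $(yK,\,yK+K/J]$, for each $y$, and use $\varphi\le1$ for the first $K/J$ levels. The integrand in~\eqref{eq:G} is nonincreasing, so the average is at most $G(\tau)+3/J$. This proves~\eqref{eq:phi}.

Now average~\eqref{eq:count} over $r$. Let $\nu_s(z)$ be the fraction of the coordinates of $z$ that equal $s$. Since the load $b_i$ does not depend on $r$,
\[
\frac1R\sum_r\varphi(b_i,z_r(i))=\sum_s\nu_s(z(i))\,\varphi(b_i,s)\le h(b_i)+\frac4J+\sum_s\Big|\nu_s(z(i))-\frac1K\Big| .
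\]
Each $\nu_s$ has mean $1/K$ and variance at most $1/(KR)$, so the last sum has average at most $\sqrt{K/R}$. By concavity, $\E_ih(b_i)\le h(b)$. Using~\eqref{eq:leak} and $K=J^{11}$, the average fraction of agents fed is at most
\[
h(b)+\frac6J+\sqrt{\frac KR}+\zeta+2J^3K\Big(JR^{-1/3}+JKR^{-1/2}+2\zeta+J^2\sqrt{K/D}\Big).
\]
Choose $J\ge12/\varepsilon$. Then choose $R$ and $D$ so large, and $\zeta$ so small, that the terms after $6/J$ sum to at most $\varepsilon/2$. Finally, Chebyshev's inequality gives $1-|X|/|Z|\le K^2R^{-1/3}$, which is at most $\varepsilon$ for large $R$.
\end{proof}

\section{Hardness of Beating Simple Menus}\label{sec:hard}

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\varepsilon\in(0,1)$ there is an $R$ for which the following holds. Suppose that we are given an instance with unit servings and $R$ full scenarios $\sigma_1,\dots,\sigma_R$, where the profile $P_r$ of $\sigma_r$ is induced by a single ranking of $O$. It is NP-hard to distinguish between the following cases.
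\begin{description}
\item[Yes.] For every integer $0\le B\le(1-\varepsilon)n$, there is a menu $M$ with $\gamma(M)=\size(M)=B$.
\item[No.] Every menu satisfies both inequalities in~\eqref{eq:no}. In particular, every menu $M$ of size $bn$ has $\gamma(M)\le(g(b)+\varepsilon)n$.
\end{description}
\end{theorem}

We reduce from \textsc{Label Cover}. An instance consists of a bipartite graph $(U,V,E)$ without isolated vertices and a map $\pi_{vu}:\Sigma\to\Gamma$ for each edge. A labeling gives each $v\in V$ a label in $\Sigma$ and each $u\in U$ a label in $\Gamma$. It satisfies the edge $uv$ if $\pi_{vu}(\lab(v))=\lab(u)$.

\begin{theorem}[Khot~\cite{Khot}; see {\cite[Appendix D]{FGRW}}]\label{thm:lc}
For every $\eta>0$ there are finite sets $\Sigma$ and $\Gamma$ for which it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which no labeling satisfies more than an $\eta$ fraction of the edges. This holds even if all vertices in $U$ have the same degree and the instance is \emph{smooth}: for every $v\in V$ and all distinct $p,p'\in\Sigma$, a uniformly random neighbor $u$ of $v$ has $\pi_{vu}(p)=\pi_{vu}(p')$ with probability at most $\eta$.
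\end{theorem}

\noindent\textbf{Reduction Overview.} Each agent inspects $T$ vertices, and each of them shows her at most one type of option per label. When the labels are consistent, most agents are shown exactly one option, which is of their own type. A few agents are shown options of another type at all $T$ vertices. These few agents make every single vertex show every type equally often, whatever the type of the agent. So a set of options without consistent labels is accepted as it would be in a grid.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K,R,D,\zeta$ from Theorem~\ref{thm:grid}, applied with $\varepsilon/3$. Choose $T$ so that $Q=T+|Z|-1$ satisfies $T/Q\ge1-\varepsilon/3$. Choose $\ell$ with $(1-1/Q)^\ell\le\zeta/2$, and then $\eta$ with $T^2\ell^2\eta\le\zeta/2$. Take an instance from Theorem~\ref{thm:lc}.

\medskip\noindent\textbf{Construction.}
The options are the triples $(x,v,p)\in X\times V\times\Sigma$, and such an option has type $x$. We create $D$ identical agents of type $z$ for every tuple $(z,u,v_1,\dots,v_T,\alpha)$ in which $z\in Z$, $u\in U$, each $v_j$ is a neighbor of $u$, and $\alpha$ is a function
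\[
\alpha:\Gamma\to[T]\sqcup(Z\setminus\{z\}).
\]
For $j\in[T]$ and $a\in\Gamma$, we say that the pair $(j,a)$ \emph{shows} the type $z$ if $\alpha(a)=j$, shows the type $\alpha(a)$ if $\alpha(a)\in Z\setminus\{z\}$, and shows nothing otherwise. The agent accepts exactly the options
\begin{equation}\label{eq:accept}
(x,v_j,p)\quad\text{such that $j\in[T]$, $x\ge z$, and $(j,\pi_{v_ju}(p))$ shows $x$.}
\end{equation}
This is a typed instance. It has polynomial size, because $|Z|,|\Sigma|,|\Gamma|,T$ and $D$ are constants. Its scenarios are those of Section~\ref{sec:grid}.

For a uniformly random agent of a given type, $u$ is uniform, the $v_j$ are independent uniform neighbors of $u$, and $\alpha$ is an independent uniform function. Thus each pair $(j,a)$ shows each type with probability exactly $1/Q$, and pairs with distinct values of $a$ behave independently.

\medskip\noindent\textbf{Completeness.}
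Suppose that $\lab$ satisfies all edges, and let $S^*=\{(x,v,\lab(v)):x\in X,\,v\in V\}$. Call an agent \emph{loyal} if $z\in X$ and $\alpha(\lab(u))\in[T]$. At least a $(T/Q)|X|/|Z|\ge1-2\varepsilon/3$ fraction of the agents are loyal. Since $\pi_{v_ju}(\lab(v_j))=\lab(u)$ for all $j$, a loyal agent accepts exactly one option in $S^*$. It is $(z,v_j,\lab(v_j))$, where $j=\alpha(\lab(u))$.

Select any $B$ loyal agents, and order one serving of this option for each of them. Suppose that a maximal matching leaves a serving of some option $o$. Then all the selected agents of $o$ are matched, and they can only be matched to $o$. This uses all servings of $o$, a contradiction. Hence $\gamma(M)=\size(M)=B$.

\medskip\noindent\textbf{Soundness.}
Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. We show that the instance is a $(\zeta,D)$-near-grid. Let $\Omega$ consist of the tuples $\omega=(u,v_1,\dots,v_T,\psi)$, where $u$ and the $v_j$ are as before and $\psi:[T]\times\Gamma\to Z\sqcup[T-1]$. In this grid, $(j,a)$ shows $\psi(j,a)$ if that value is a type, and shows nothing otherwise. Let $O_\omega$ consist of the options $(x,v_j,p)$ for which $(j,\pi_{v_ju}(p))$ shows $x$. Acceptability is again given by~\eqref{eq:accept}, and each pair again shows each type with probability $1/Q$. The difference is that all pairs are now independent.

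Fix $z\in Z$ and $S\subseteq O$. For $v\in V$ let
\[
\Sigma_v=\{p\in\Sigma:\ (x,v,p)\in S\text{ for some }x\ge z\}.
\]
Condition on $(u,v_1,\dots,v_T)$, and put $\Gamma_j=\pi_{v_ju}(\Sigma_{v_j})$. For $a\in\Gamma_j$, let $X_{j,a}$ be the nonempty set of types $x\ge z$ such that $(x,v_j,p)\in S$ for some $p\in\pi_{v_ju}^{-1}(a)$. In both instances, an agent of type $z$ accepts an option in $S$ if and only if some pair $(j,a)$ with $a\in\Gamma_j$ shows a type in $X_{j,a}$. There are three cases.

\emph{Case 1: the sets $\Gamma_j$ are pairwise disjoint.} In both instances, the conditional probability of accepting nothing in $S$ equals $\prod_j\prod_{a\in\Gamma_j}(1-|X_{j,a}|/Q)$.

\emph{Case 2: $|\Gamma_j|\ge\ell$ for some $j$.} In both instances, that probability is at most $(1-1/Q)^\ell\le\zeta/2$.

\emph{Case 3: neither holds.} We bound the probability of this case. One possibility is that some $j$ has $|\Sigma_{v_j}|\ge\ell$ but $|\Gamma_j|<\ell$. Given $v_j$, the vertex $u$ is a uniform neighbor of $v_j$. Applying smoothness to $\ell$ fixed labels in $\Sigma_{v_j}$ shows that this possibility has probability at most $T\binom\ell2\eta$.

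The other possibility is that for some $j\ne j'$, both $\Sigma_{v_j}$ and $\Sigma_{v_{j'}}$ have fewer than $\ell$ elements and $\Gamma_j\cap\Gamma_{j'}\ne\emptyset$. Let $\rho$ be the probability of this for a fixed pair $j,j'$. Label each $v$ by a uniform element of $\Sigma_v$. Independently, label each $u$ by $\pi_{v'u}(p')$, where $v'$ is a uniform neighbor of $u$ and $p'$ is uniform in $\Sigma_{v'}$. Use arbitrary labels when these sets are empty. In expectation, this labeling satisfies at least a $\rho/\ell^2$ fraction of the edges, so $\rho\le\ell^2\eta$.

Thus Case~3 has probability at most $T^2\ell^2\eta\le\zeta/2$, and the two values of $\cov_z(S)$ differ by at most $\zeta$. By Theorem~\ref{thm:grid}, every menu satisfies~\eqref{eq:no} with $\varepsilon/3$ in place of $\varepsilon$.

\medskip\noindent\textbf{Empty Acceptability Sets.}
If at most $2\varepsilon n/3$ agents accept nothing, add a new option that is accepted by exactly these agents. This preserves the Yes case. It does not affect the other agents, so it raises the number fed by at most $2\varepsilon n/3$, and soundness gives the No case. In the plain grid, only agents with types outside $X$ accept nothing, so the same step turns the plain grid into a fixed No instance. If more than $2\varepsilon n/3$ agents of the constructed instance accept nothing, then the completeness argument shows that no labeling satisfies all edges. In that event the reduction outputs the fixed No instance.
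\end{proof}

The fixed No instance settles the extremal question without any complexity assumption.

\begin{corollary}[Waste of Pessimism with Tolerance]\label{cor:wop}
Let $k\ge2$ be an integer. Divide the minimum size of a menu with $\gamma(M)\ge(1-1/k)n$ by the minimum size of an optimistically valid menu. The supremum of this ratio over all instances is $k-1$.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:naive} with $b=k-1$. In a No instance the optimistic minimum is $n$, while a menu of size $bn$ with $\gamma(M)\ge(1-1/k)n$ has $g(b)\ge1-1/k-\varepsilon$. This means that $b\ge(k-1-k\varepsilon)/(1+k\varepsilon)$. Now let $\varepsilon\to0$.
\end{proof}

\begin{corollary}[Approximation Thresholds]\label{cor:thresholds}
The following factors are achievable in polynomial time:
\begin{enumerate}
\item $1/2-\varepsilon$ for \textsc{Bayesian Menu}, in expectation, for every fixed $\varepsilon>0$;
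\item $1/2$ for \textsc{Pessimistic Menu} with unit servings;
\item $1-1/e$ for \textsc{Random-Order Menu} with unit servings;
\item $k$ for \textsc{$k$-Tolerant Menu} with unit servings.
\end{enumerate}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves a constant factor better than $1/2$, $1/2$, $1-1/e$ and $k$, respectively, even with unit servings. For deterministic algorithms in cases 1, 2 and 4, it suffices to assume $\mathrm P\ne\mathrm{NP}$.
\end{corollary}

\begin{proof}
The first algorithm is that of Proposition~\ref{prop:bayes}. In cases 2 and 3, order one acceptable serving for each of $\min\{B,n\}$ agents. In case 4, order $k-1$ acceptable servings for every agent. Proposition~\ref{prop:naive} gives the factors, since the optimum is at most $\min\{B,n\}$ in cases 2 and 3 and at least $(1-1/k)n$ in case 4.

For hardness in cases 1--3, use Theorem~\ref{thm:main} with small $\varepsilon$, budget $B=\lfloor(1-\varepsilon)n\rfloor$ and equally likely scenarios or profiles. The optimum of a Yes instance is $B$. On such an instance, a better algorithm would return a menu that violates one of the inequalities in~\eqref{eq:no} by $\Omega(n)$. In case 2 this uses $F(M,\sigma_r)\ge\gamma(M)$. A randomized algorithm would do so with constant probability, by Markov's inequality. A violation of the first inequality can be detected by running the $R$ scenarios, and a violation of the second by sampling orders. In case 4, the optimum is $\lceil(1-1/k)n\rceil$ in a Yes instance and at least $n(k-1-k\varepsilon)/(1+k\varepsilon)$ in a No instance. The ratio of these values tends to $k$ as $\varepsilon\to0$ and $n\to\infty$.
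\end{proof}

\section{Minimum Sized Pessimistically Valid Menus}\label{sec:exact}

The threshold for \textsc{$k$-Tolerant Menu} grows linearly in $k$. Nevertheless, a logarithmic factor is achievable when nobody may go hungry. Let $H_t=\sum_{j=1}^t1/j$, with $H_0=0$, and let $s_{\max}=\max_os_o$.

\begin{theorem}\label{thm:exact}
The minimum sized pessimistically valid menu can be approximated in polynomial time within a factor of $H_n+H_{\min\{s_{\max},n\}-1}$. For every $\varepsilon>0$, it is NP-hard to approximate within $(1-\varepsilon)\ln n$, even with unit servings.
\end{theorem}

We use the characterization of Aziz et al.\ in the form that they derive from Hall's theorem~\cite[Theorem 3.2 and Section 4.2]{AMNR}. A menu is pessimistically valid if and only if every agent $i$ has a \emph{certificate}, that is, a nonempty set $C\subseteq A_i$ with $c(C)\ge|N(C)|$.

We also use Chv\'atal's theorem~\cite{Chvatal}. Given weights $w_o$, the greedy algorithm covers the agents by sets $N(\{o\})$ of total weight at most $\sum_oH_{d_o}w_ox_o$, for every $x\ge0$ such that $\sum_{o\in A_i}x_o\ge1$ for all $i$.

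\begin{proof}[Proof of the upper bound]
Run the greedy algorithm with $w_o=s_o\lceil d_o/s_o\rceil$, and order $w_o$ servings of each chosen option. Every agent then has a certificate with one element.

Let $c$ describe an optimal menu, and put $x_o=\min\{1,c_o/d_o\}$. Every certificate $C$ satisfies $\sum_{o\in C}c_o/d_o\ge c(C)/|N(C)|\ge1$, so $x$ is a fractional cover. If $s_o\ge d_o$, then $w_o=s_o$, and so $w_ox_o\le c_o$. If $s_o<d_o$, then $w_o\le d_o+s_o-1$. Since $H_t/t$ is decreasing, this gives
\[
H_{d_o}w_ox_o\le H_{d_o}\Big(1+\frac{s_o-1}{d_o}\Big)c_o\le(H_n+H_{s_o-1})\,c_o .
\]
Summing over $o$ proves the bound.
\end{proof}

The hardness proof must rule out savings from certificates that pool several options. It is given in Appendix~\ref{app:exact}.

\section{Conclusions and Discussion}

The constants $1/2$ and $1-1/e$ of greedy matching survive when the planner knows the whole acceptability graph and chooses the supply. They remain computational barriers even on instances that admit an almost perfect menu. A better general guarantee therefore requires more information about the agents, some control over how they are served, or restrictions on their acceptability sets.

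Several questions remain. For \textsc{Pessimistic Menu} with arbitrary serving sizes, maximizing the submodular function $\lambda$ under the budget~\cite{Svi} gives a factor of $(1-1/e)/2$. We do not know whether $1/2$ is achievable, since Lemma~\ref{lem:poisson} needs the scenario to be independent of the random menu. Our hard populations have size exponential in a power of $1/\varepsilon$, and it would be useful to know how much planning gains when there are only a few kinds of restriction. Finally, our scenarios correlate the agents' rankings. They give no new hardness for agents whose rankings are drawn independently.

\appendix

\section{Related Work}\label{app:related}

The model, the two notions of validity and the waste of pessimism are due to Aziz et al.~\cite{AMNR}. They give NP-completeness results and exact algorithms, including polynomial-time algorithms for laminar acceptability sets. Their characterization of pessimistic validity is closely related to that of equimatchable bipartite graphs~\cite{LPP}. Hardness results for minimum maximal matching, such as~\cite{DLM}, concern the evaluation of a fixed graph. There the hidden solution is a small matching, whereas in Theorem~\ref{thm:main} it is a good menu.

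\paragraph{Online Matching and House Allocation}
Example~\ref{ex:chain} is the triangular graph of Karp, Vazirani and Vazirani~\cite{KVV}. Random-order consumption is random serial dictatorship, whose $1-1/e$ guarantee is known~\cite{GM,KMRZ}. Barrientos, Freund and Saban~\cite{BFS} obtain the ratio $b/(b+1)$ for imbalanced markets, and they study supply planning under the assumption that their worst-case ratios are attained. In these works the hard instance includes the supply, while ours is hard for every supply. Eden, Feige and Feldman~\cite{EFF} study a complementary form of control. They show that, on a graph with a perfect matching, a planner who chooses the common \emph{ranking} can guarantee more than a $0.51$ fraction in every arrival order. Theorem~\ref{thm:grid} shows that choosing the supply gives no such gain.

\paragraph{Inventory Planning}
Stockout-based substitution was studied by Mahajan and van Ryzin~\cite{MvR}. With uniform prices, the problem contains maximum coverage and so is hard to approximate beyond $1-1/e$~\cite{Feige,GLS}. For a random number of independent, identically distributed customers, Sun and Udwani~\cite{SU} obtain a factor of $(1-1/e)^2$. Their distributions are given implicitly, so their model and ours are not directly comparable. Epstein and Ma~\cite{EM} obtain a factor of $(1-(1-1/d)^d)/2$ when the seller also controls the allocation, rewards may differ, and each customer can be served from at most $d$ locations. The relaxation behind Lemma~\ref{lem:poisson} is their offline relaxation, adapted to serving sizes. Both papers pay separately for choosing the inventory and for the online process.

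\paragraph{Techniques}
The loads in Section~\ref{sec:grid} form a lexicographically optimal base in the sense of Fujishige~\cite{Fuji}. The reduction in Section~\ref{sec:hard} follows a known pattern, in which a gadget is correlated for consistent labels and looks independent for inconsistent ones. This pattern appears in Feige's partition systems~\cite{Feige} and in the smooth \textsc{Label Cover} reduction of Feldman et al.~\cite{FGRW}. Partial enumeration, used in Appendix~\ref{app:budget}, is standard for knapsack constraints~\cite{Svi}.

\section{Omitted Material from Section~\ref{sec:simple}}\label{app:budget}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Assume that $1/\varepsilon\ge2$ is an integer, put $k=\varepsilon^{-3}$, and discard the options with $s_o>B$. Let $\Lambda(M)$ be the expected size of a maximum matching between $M$ and the attending agents. Let $M^*$ maximize $\Lambda$ within the budget, with at most $n$ units of each option. Then $\OPT=\Lambda(M^*)$ is at least the optimum of \textsc{Bayesian Menu}.

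\medskip\noindent\textbf{Algorithm.}
Enumerate all menus $M_0$ with at most $k$ units, and all $\theta\in\{0\}\cup\{s_o:o\in O\}$. Let $q^0$ be the vector of quantities of $M_0$. Maximize $\E_\sigma\sum_{i,o}y^\sigma_{io}$ over $x'\in[0,n]^O$ and $(y^\sigma)_\sigma$, subject to the following linear constraints: $x'_o=0$ whenever $s_o>\theta$; each $y^\sigma$ is feasible for $(q^0+x',\sigma)$; and
\[
\size(M_0)+\frac{a}{1-\varepsilon}+\varepsilon k\theta\le B,\qquad\text{where } a=\sum_os_ox'_o .
\]
Take the best solution over all the feasible programs, and sample $M$ as in Lemma~\ref{lem:poisson}. Return $M$ if $\size(M)\le B$, and the empty menu otherwise. The Poisson variables can be sampled in polynomial time with exponentially small error, which is absorbed in $\varepsilon$.

\medskip\noindent\textbf{Value of the Program.}
If $M^*$ has at most $k$ units, then $M_0=M^*$ and $\theta=0$ give the value $\OPT$. Otherwise, consider the $k$ largest units of $M^*$, and let $\theta$ be the size of the smallest of them. Fix a maximum matching in each scenario. Among these $k$ units, delete the $\varepsilon k$ that are matched to the fewest agents in expectation, and let $M_0$ consist of the others. Scale all remaining units of $M^*$, and their matching edges, by $1-\varepsilon$ to obtain $x'$. This solution is feasible and has value at least $(1-\varepsilon)\OPT$. So the sampled menu feeds at least $(1-\varepsilon)\OPT/2$ agents in expectation.

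\medskip\noindent\textbf{Exceeding the Budget.}
If $a=0$, the budget is never exceeded. Otherwise, let $m=B-\E\,\size(M)$. Then $\varepsilon(a+k\theta)\le m\le B$, and hence
\[
\operatorname{Var}(\size(M))\le\theta a\le\frac{m^2}{4\varepsilon^2k}=\frac{\varepsilon m^2}4 .
\]
Chebyshev's inequality gives $\Pr[\size(M)>B]\le\varepsilon/4$. The inequality $(t-m)_+\le t^2/(4m)$ gives $\E(\size(M)-B)_+\le\varepsilon B/16$.

By first-fit packing, any menu splits into at most $1+2\,\size(M)/B$ menus of size at most $B$. Since $\Lambda$ is subadditive, $\Lambda(M)\le(3+2(\size(M)-B)/B)\,\OPT$. Discarding oversized menus therefore loses at most $(3\varepsilon/4+\varepsilon/8)\OPT$ in expectation. The algorithm thus achieves $(1/2-2\varepsilon)\OPT$, and rescaling $\varepsilon$ completes the proof.
\end{proof}

\section{Omitted Material from Section~\ref{sec:exact}}\label{app:exact}

We use the set cover reduction of Moshkovitz~\cite{Mosh}, which builds on~\cite{Feige} and is made unconditional by Dinur and Steurer~\cite{DS}. It produces a universe $\mathcal U$ of size $u$ and a family $\mathcal S$ of $u^{O(1)}$ sets that cover $\mathcal U$, divided into $k$ groups. For every $\varepsilon>0$, it is NP-hard to distinguish between the following cases:
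\begin{description}
\item[Yes.] Some choice of one set from each group partitions $\mathcal U$.
\item[No.] Every cover of $\mathcal U$ uses at least $(1-\varepsilon)k\ln u$ sets.
\end{description}
A group consists of the sets for the labels of one vertex of the projection game. The cover in the Yes case is a partition because the chosen sets meet each gadget in the distinct parts of a single partition. We may assume that $u$ is large and that $k\le u$, since otherwise the problem is trivial.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
Let $\varepsilon<1/4$. For each group, create $\lceil u/(\varepsilon k)\rceil$ new elements and add them to all sets of that group. The new universe $\mathcal U'$ has size $u'\le(1+2\varepsilon)u/\varepsilon$. In the Yes case there is still a partition. In the No case, the sizes of the sets in any cover sum to at least
\begin{equation}\label{eq:total}
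(1-\varepsilon)k\ln u\cdot\frac u{\varepsilon k}\ \ge\ (1-3\varepsilon)\,u'\ln u .
\end{equation}

\medskip\noindent\textbf{Construction.}
Let $d=\lceil\log_2|\mathcal S|\rceil$, choose a prime $p=\Theta(d\ln^2u)$, and put $\theta=d/p$. Give each $S\in\mathcal S$ a distinct polynomial $f_S$ of degree less than $d$ over $\mathbb F_p$. For $\omega\in\mathbb F_p^3$, let $h_\omega(S)=\omega_2f_S(\omega_1)+\omega_3$.

The agents are the pairs $(e,\omega)\in\mathcal U'\times\mathbb F_p^3$. The options are the pairs $(S,t)\in\mathcal S\times\mathbb F_p$, with unit servings. Agent $(e,\omega)$ accepts $(S,t)$ if and only if $e\in S$ and $h_\omega(S)=t$. Thus $n=u'p^3$, $\ln n=(1+o(1))\ln u$, and $d_{(S,t)}=|S|p^2$.

Two options with the same set have no agent in common. If $S\ne S'$, then $f_S$ and $f_{S'}$ agree at no more than $d-1$ points. So at most $(d-1)p+p=dp$ vectors $\omega$ satisfy both $h_\omega(S)=t$ and $h_\omega(S')=t'$. Consequently,
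\begin{equation}\label{eq:overlap}
|N(\{o\})\cap N(\{o'\})|\le\theta d_o\qquad\text{for all }o\ne o'.
\end{equation}

\medskip\noindent\textbf{Completeness.}
Order $d_o$ servings of every option $o=(S,t)$ whose set $S$ belongs to the partition. Each agent accepts exactly one of these options, so this menu is pessimistically valid and has size $n$.

\medskip\noindent\textbf{Soundness.}
Let $M$ be pessimistically valid, and put $y_o=c_o/d_o$. Call $o$ \emph{ample} if $y_o\ge1-\varepsilon$. Suppose that a certificate $C$ contains no ample option, and let $y(C)=\sum_{o\in C}y_o$. Form $C'\subseteq C$ by keeping each option independently with probability $y_o/(1-\varepsilon)$. By the second Bonferroni inequality and~\eqref{eq:overlap},
\[
c(C)\ \ge\ |N(C)|\ \ge\ \E|N(C')|\ \ge\ \frac{c(C)}{1-\varepsilon}\Big(1-\frac{\theta\,y(C)}{2(1-\varepsilon)}\Big).
\]
Since $c(C)>0$, it follows that $y(C)\ge2\varepsilon(1-\varepsilon)/\theta\ge\varepsilon/\theta$.

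Hence $(\theta/\varepsilon)y$ fractionally covers the agents who accept no ample option. Apply Chv\'atal's theorem to these agents with weights $d_o$, and add the ample options. This gives a set $\mathcal C$ of options that covers all agents and satisfies
\[
\sum_{o\in\mathcal C}d_o\le\Big(\frac1{1-\varepsilon}+\frac{\theta H_n}\varepsilon\Big)\size(M)=\Big(\frac1{1-\varepsilon}+o(1)\Big)\size(M).
\]
For each $\omega$, the sets $S$ with $(S,h_\omega(S))\in\mathcal C$ cover $\mathcal U'$. In the No case, summing~\eqref{eq:total} over all $\omega$ gives $\sum_{o\in\mathcal C}d_o\ge(1-3\varepsilon)n\ln u$. Therefore $\size(M)\ge(1-4\varepsilon-o(1))\,n\ln n$. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\end{document}
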